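\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\makeatletter
\@ifundefined{proof}{\newenvironment{proof}{\par\noindent\textit{Proof:}\ }{\hfill$\square$\par}}{}
\makeatother
\DeclareMathOperator{\logdet}{log\,det}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Limits of Matrix-Ellipsoid Outer Approximation in Data-Driven Control:\\
An Exact Formula for Two Concentric Sets and Hardness for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

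\begin{document}
\maketitle

\begin{abstract}
Kaminaga and Sasahara showed that convex optimization finds the smallest matrix ellipsoid that a linear matrix inequality (LMI) certifies to contain a Minkowski sum of noise bounds. A controller, however, must cope with the set of systems consistent with the data. This paper studies how far their approach can be improved when volume is measured on that set. We consider $K$ experiments with separate energy bounds and full-rank data that one model fits exactly, so that the system set is an intersection of $K$ concentric matrix ellipsoids. For $K=2$, we give a minimum-volume outer matrix ellipsoid explicitly. It is a weighted harmonic mean of all locally optimal members of the family induced by their parameterization, and its log-volume is an alternating sum of local extrema. This determines the least possible loss of any method that first encloses the noise in one matrix ellipsoid. The loss vanishes exactly when the volume is quasiconvex along the family, and it is unbounded already for two states. For $K=3$, we prove that the minimum volume radius is NP-hard to approximate within any constant factor, and hard within an almost polynomial factor unless NP has quasipolynomial-time algorithms. The same gaps hold for the noise level at which data-driven stabilization is possible.
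\end{abstract}

\section{INTRODUCTION}

Matrix ellipsoids are the standard uncertainty model in control from noisy data. If the disturbance lies in one matrix ellipsoid and the data have full rank, then the consistent systems form another, and the matrix S-lemma turns controller design into an LMI~\cite{vW}. More detailed noise models, such as a separate bound for each experiment, lead to Minkowski sums of matrix ellipsoids. One then encloses the sum in a single matrix ellipsoid and proceeds as before.

Kaminaga and Sasahara~\cite{KS} minimized the volume of this enclosure under a sufficient LMI condition. The volume depends on two shape matrices and is nonconvex in them. Nevertheless, they reduced the problem to one weight per summand and proved that it is convex in the logarithms of the weights. On the noise set, this leaves limited room for improvement. The real matrix cube theorem for full blocks~\cite[Ch.~9]{BEN} implies that their LMI loses a factor of at most $\pi/2$ in volume radius, that is, in volume per dimension.

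The set that matters for design, however, is the set of consistent systems. The experiments in~\cite{KS} show that a small noise enclosure can give a conservative controller. It is therefore natural to apply the volume criterion to the system set. One could tune the same weights to the data, use a better noise enclosure, or enclose the system set directly.

We establish the limits of these improvements in a basic setting: $K$ experiments with separate energy bounds and full-rank data that one model fits exactly. The system set is then an intersection of $K$ concentric matrix ellipsoids in $\R^{q\times r}$.

For $K=2$, let $f(t)$, $t\in[0,1]$, be the normalized log-volume of the system enclosure induced by the weights $(1-t,t)$. We show that no matrix ellipsoid around the noise set yields less than $\min f$, whereas the true optimum is
\begin{equation}\label{eq:TV}
\frac12\Bigl(f(0)+f(1)-\int_0^1|f'(t)|\,dt\Bigr).
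\end{equation}
Thus the oscillation of the objective measures the conservatism exactly. Every additional local minimum of $f$ lowers the true optimum, and an optimal matrix ellipsoid combines all of the local minimizers.

For $K=3$, we show that no efficient method comes close to the optimum in the worst case. Approximating the minimum volume radius within any constant factor is NP-hard. A factor $2^{(\log q)^{1-\epsilon}}$ is also impossible in polynomial time, for any fixed $\epsilon\in(0,1)$, unless NP has quasipolynomial-time algorithms. Both statements hold for polynomially conditioned data, and both extend to the noise level that data-driven stabilization can tolerate. For three concentric ordinary ellipsoids, by contrast, a factor $\sqrt3$ is immediate.

\subsection*{Related Work}

Durieu, Walter, and Polyak~\cite{DWP} studied weighted outer approximations of both sums and intersections of ordinary ellipsoids. The works~\cite{KS0,KS} extend the part on sums to matrices. For two concentric ordinary ellipsoids, Kahan~\cite{Kahan} showed that a one-parameter family suffices to enclose the intersection tightly. For $K$ of them, the S-procedure loses a factor $O(\sqrt{\log K})$ in radius~\cite{NRT}. Our results show that neither fact extends to matrix ellipsoids. Bisoffi, De Persis, and Tesi~\cite{BDT} enclose intersections of matrix ellipsoids by the S-procedure with one shape matrix fixed. Here both shape matrices are free, and containment is exact.

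The closest work for $K=2$ is the theory of exact interpolation between Hilbert spaces. Donoghue~\cite{Don} characterized the exact quadratic interpolation norms by Pick functions, and Ameur~\cite{Am03,Am14} characterized the vectors that a contraction for two norms can map to each other. Our optimal ellipsoid corresponds to a rational Pick function, and our lower bound uses Ameur's theorem. To our knowledge, the volume minimizer and formula~\eqref{eq:TV} are new.

Earlier hardness results for norm maximization over polytopes~\cite{Bri} and zonotopes~\cite{BRS} use a growing number of constraints or summands and a prescribed enclosing shape. We use three constraints and allow every shape. Our reduction borrows the coloring game and its color symmetry from~\cite{FHKS,CKN}, and a tensorization argument from Dinur and Steurer~\cite{DS}. Encoding matrix equations by invariant subspaces is a classical idea~\cite{GP}, which we make quantitative.

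\subsection*{Notation and Organization}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\Sy}=\max_{X\in\Sy}\norm X$ for a compact set of matrices. The symbols $\succ$ and $\succeq$ refer to the L\"owner order, $\otimes$ is the Kronecker product, $\one$ is the all-ones vector, and $\Ex$ is expectation.

Section~\ref{sec:pre} collects tools, and Section~\ref{sec:prob} states the problem. Sections~\ref{sec:two} and~\ref{sec:three} treat two and three experiments. Section~\ref{sec:comp} quantifies the loss and turns to stabilization. Section~\ref{sec:con} gives conclusions.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Volume Radius and Contact Points}

For $P\succ0$ of order $q$ and $R\succ0$ of order $r$, let
\[
\M(P,R)=\{X\in\R^{q\times r}\mid X^\top PX\preceq R\}.
\]
Membership is equivalent to $\norm{P^{1/2}XR^{-1/2}}\le1$, and hence to $XR^{-1}X^\top\preceq P^{-1}$. A matrix ellipsoid is a translate $C+\M(P,R)$. Its normalized log-volume is
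\[
\psi(P,R)=\tfrac1r\logdet R-\tfrac1q\logdet P,
\]
which is the objective of~\cite{KS} divided by $qr$. Its \emph{volume radius} $e^{\psi/2}$ is the $qr$-th root of its volume relative to the unit ball $\M(I,I)$.

For a compact set $\Sy=-\Sy$, let $\psi^\star(\Sy)$ be the infimum of $\psi$ over all matrix ellipsoids containing $\Sy$, and let $\rho^\star(\Sy)=e^{\psi^\star(\Sy)/2}$. Clearly $\rho^\star(\Sy)\le\norm\Sy$. The center may be taken to be zero, because $\pm X-C\in\M(P,R)$ implies $X\in\M(P,R)$. An invertible change of variables $X\mapsto MXN$ shifts all values of $\psi$ by the same constant.

We say that $\Sy$ has \emph{isotropic contacts} if there is a random triple $(X,u,v)$, taking finitely many values, such that
\begin{gather*}
X\in\Sy,\quad\norm X\le1,\quad\norm u=\norm v=1,\quad Xv=u,\\
\Ex\,uu^\top=I_q/q,\qquad\Ex\,vv^\top=I_r/r.
\end{gather*}
The next lemma is a two-sided version of the sufficiency of John's contact condition~\cite{John}.

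\begin{lem}\label{lem:contact}
If $\Sy$ has isotropic contacts, then $\psi^\star(\Sy)\ge0$.
\end{lem}
\begin{proof}
Let $\Sy\subseteq\M(P,R)$, and fix a value of $(X,u,v)$. Since $\norm X\le1$ and $u^\top Xv=1$, we also have $X^\top u=v$. The function $z\mapsto P^{z/2}XR^{-z/2}$ is entire, and its norm depends only on the real part of $z$. By the three-lines theorem, $h(s)=\log\norm{P^{s/2}XR^{-s/2}}$ is convex on $\R$. Moreover, $h(0)=0$ and $h(1)\le0$. For small $s>0$, it follows that
\[
0\ge h(s)/s\ge s^{-1}\log(u^\top P^{s/2}XR^{-s/2}v).
\]
Letting $s\to0$ gives $u^\top(\log P)u\le v^\top(\log R)v$. Taking expectations gives $\psi(P,R)\ge0$.
\end{proof}

\subsection{Two Known Results}

The first result is the finite-dimensional real case of Ameur's theorem. See~\cite[Theorem 2.1, Lemma 1.1, and Sec.~2.6]{Am14}.

\begin{prp}[\cite{Am03}]\label{prp:ameur}
Let $a\in\R^q$ and $c\in\R^r$ have positive entries, and let $y\in\R^q$ and $x\in\R^r$ satisfy
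\[
\sum_{i=1}^q\frac{a_iy_i^2}{1+\tau a_i}\le\sum_{j=1}^r\frac{c_jx_j^2}{1+\tau c_j}\qquad\text{for all }\tau>0.
\]
Then some $X\in\R^{q\times r}$ satisfies $Xx=y$, $X^\top X\preceq I$, and $X^\top\diag(a)X\preceq\diag(c)$.
\end{prp}

The second is the starting point of our reduction. It is restated in~\cite[Theorem 2.1]{CKN}.

\begin{prp}[{\cite[Proposition 15]{FHKS}}]\label{prp:col}
There is a constant $\epsilon_0\in(0,1)$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\epsilon_0$ of the edges monochromatic.
\end{prp}

We call graphs of the second kind \emph{far from colorable}.

\section{PROBLEM FORMULATION AND NOISE ENCLOSURES}\label{sec:prob}
\subsection{Setting and Assumptions}

Consider $x_+=Ax+Bu+w$ with $n$ states and $m\ge0$ inputs. Put $q=n+m$, $r=n$, and $\Theta=[A\ B]^\top$. Experiment $k\in\{1,\dots,K\}$ provides samples $[x^\top\ u^\top]$ and $x_+^\top$, which form the rows of $Z_k$ and $Y_k$. As in the experiments of~\cite{KS}, the samples need not lie on one trajectory. The data and the energy bounds are
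\[
Y_k=Z_k\Theta+W_k,\qquad W_k^\top W_k\preceq R_k.
\]

\begin{ass}\label{ass}
For every $k$, we have $R_k\succ0$ and $P_k\coloneqq Z_k^\top Z_k\succ0$. There is a matrix $\hat\Theta$ with $Y_k=Z_k\hat\Theta$ for every $k$.
\end{ass}

The last condition holds, for example, when the realized noise is zero but only the bounds are known. In the variable $X=\hat\Theta-\Theta$, the consistent systems form the set
\begin{equation}\label{eq:S}
\Sy=\bigcap_{k=1}^K\M(P_k,R_k).
\end{equation}
Our problem is to find $\psi^\star(\Sy)$ and a matrix ellipsoid attaining it.

Every intersection~\eqref{eq:S} arises from data. For rational $P_k$, a rational $Z_k$ can be found in polynomial time. To do so, take an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and split $ab$ into squares by its binary expansion. We therefore regard the matrices $(P_k,R_k)$ as the input.

\subsection{Approximation Through the Noise Set}

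Let $Z$ and $W$ be the vertical stacks of the $Z_k$ and $W_k$. The admissible $W$ form a Minkowski sum $\mathcal T$ of $K$ embedded matrix ellipsoids, and $\Sy=\{X\mid ZX\in\mathcal T\}$. Each matrix ellipsoid $\mathcal N\supseteq\mathcal T$ \emph{induces} the enclosure $\{X\mid ZX\in\mathcal N\}$ of $\Sy$.

The parameterization in~\cite{KS} consists of the noise enclosures $\M(\diag_k(\alpha_kI),\sum_k\alpha_kR_k)$ with $\alpha_k>0$. They induce $\M(\sum_k\alpha_kP_k,\sum_k\alpha_kR_k)$. For $K=2$ and $t\in[0,1]$, we write
\begin{gather*}
P(t)=(1-t)P_1+tP_2,\qquad R(t)=(1-t)R_1+tR_2,\\
f(t)=\psi(P(t),R(t)).
\end{gather*}
Tuning the weights thus gives the infimum $\min f$. We first show that no other noise enclosure does better. The middle step is the familiar exactness of scalings for two full uncertainty blocks~\cite{PD}, which we prove in the form needed.

\begin{prp}\label{prp:noise}
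Let Assumption~\ref{ass} hold with $K=2$. Every matrix ellipsoid containing $\mathcal T$ induces a matrix ellipsoid whose normalized log-volume is at least $\min_{[0,1]}f$.
\end{prp}
\begin{proof}
Let $\mathcal T\subseteq C+\M(Q^{-1},R)$, and put $\bar R=R-C^\top Q^{-1}C$. Averaging the inequalities for $W$ and $-W$ gives $W^\top Q^{-1}W\preceq\bar R$ on $\mathcal T$. Since $\mathcal T$ has interior points, $\bar R\succ0$. Completing the square shows that the induced set is a translate of $\M(Z^\top Q^{-1}Z,R')$ with $R'\succeq\bar R$.

Consider $u=(u_1,u_2)$ and $v$ with $u^\top Qu=v^\top\bar Rv=1$, and put $m_k=\norm{u_k}^2$ and $n_k=v^\top R_kv$. Maximizing $u^\top Wv$ over $\mathcal T$ gives $\sqrt{m_1n_1}+\sqrt{m_2n_2}\le1$. Let $h(s)$ be the maximum over these $(u,v)$ of
\[
\varphi=(e^{-s}m_1+e^sm_2)(e^sn_1+e^{-s}n_2).
\]
Then $h=h_1h_2$, where $h_1$ and $h_2$ are the maxima of the two factors. As $h(s)\to\infty$ for $s\to\pm\infty$, we may fix a minimizer $s$.

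By Danskin's theorem, $\partial_s\varphi$ takes a nonnegative and a nonpositive value on the maximizers $(u,v)$. These form a product of two spheres in generalized eigenspaces. This product is connected up to the signs of $u$ and $v$, which do not affect $\varphi$. Hence some maximizer has $\partial_s\varphi=0$, that is, $e^{2s}m_2n_1=e^{-2s}m_1n_2$. There, $h(s)=(\sqrt{m_1n_1}+\sqrt{m_2n_2})^2\le1$.

Set $(\alpha_1,\alpha_2)=h_1(s)(e^s,e^{-s})$. The definitions of $h_1$ and $h_2$ give $Q^{-1}\preceq\diag(\alpha_1I,\alpha_2I)$ and $\sum_k\alpha_kR_k\preceq h(s)\bar R\preceq R'$. Therefore $\psi(Z^\top Q^{-1}Z,R')\ge f(\alpha_2/(\alpha_1+\alpha_2))$.
\end{proof}

\section{OPTIMAL MATRIX ELLIPSOIDS FOR TWO EXPERIMENTS}\label{sec:two}

The derivative of $f$ is rational. If $f$ is not constant, let $t_0<\dots<t_J$ be all of its local minimizers on $[0,1]$, including endpoints. Let $s_j$ be the unique local maximizer in $(t_{j-1},t_j)$. If $f$ is constant, set $J=0$ and $t_0=0$. Define weights $\lambda_j$ by the partial fraction expansion
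\begin{equation}\label{eq:pf}
\varrho(t)\coloneqq\frac{\prod_{j=1}^J(t-s_j)}{\prod_{j=0}^J(t-t_j)}=\sum_{j=0}^J\frac{\lambda_j}{t-t_j}.
\end{equation}
The zeros and poles interlace, so $\lambda_j>0$. Letting $t\to\infty$ gives $\sum_j\lambda_j=1$. By construction,
\begin{equation}\label{eq:signs}
t_j(1-t_j)f'(t_j)=0,\qquad\varrho(t)f'(t)\ge0
\end{equation}
for every $j$ and every $t\in(0,1)\setminus\{t_0,\dots,t_J\}$.

\begin{thm}\label{thm:two}
Let $\Sy=\M(P_1,R_1)\cap\M(P_2,R_2)$, and define
\begin{equation}\label{eq:opt}
P_\star^{-1}=\sum_{j=0}^J\lambda_jP(t_j)^{-1},\quad R_\star^{-1}=\sum_{j=0}^J\lambda_jR(t_j)^{-1}.
\end{equation}
Then $\M(P_\star,R_\star)$ has minimum volume among all matrix ellipsoids containing $\Sy$, and
\begin{equation}\label{eq:alt}
\psi^\star(\Sy)=\sum_{j=0}^Jf(t_j)-\sum_{j=1}^Jf(s_j).
\end{equation}
This value equals~\eqref{eq:TV}. It equals $\min f$ if and only if $f$ is quasiconvex on $[0,1]$.
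\end{thm}
\begin{proof}
We first check containment. Every $X\in\Sy$ belongs to each $\M(P(t_j),R(t_j))$, so $XR(t_j)^{-1}X^\top\preceq P(t_j)^{-1}$. Summing with weights $\lambda_j$ gives $X\in\M(P_\star,R_\star)$.

Next, we compute the volume. The construction~\eqref{eq:opt} commutes with congruences. After a change of variables, we may thus assume that $P_1=I$, $R_1=I$, $P_2=\diag(a)$, and $R_2=\diag(c)$. Put $\ell_t(\xi)=1-t+t\xi$, and define, for functions $g$ on $(0,\infty)$,
\[
\Lambda[g]=\frac1r\sum_{j=1}^rg(c_j)-\frac1q\sum_{i=1}^qg(a_i).
\]
Then $\Lambda[1]=0$ and $f(t)=\Lambda[\log\ell_t]$. Substituting $t=1/(1-\xi)$ into~\eqref{eq:pf}, and using continuity at $\xi=1$, gives
\begin{equation}\label{eq:phi}
\frac1{\phi(\xi)}\coloneqq\sum_{j=0}^J\frac{\lambda_j}{\ell_{t_j}(\xi)}=\frac{\prod_{j=1}^J\ell_{s_j}(\xi)}{\prod_{j=0}^J\ell_{t_j}(\xi)}.
\end{equation}
We have $P_\star=\diag(\phi(a_i))$ and $R_\star=\diag(\phi(c_j))$. Hence $\psi(P_\star,R_\star)=\Lambda[\log\phi]$, which is the right side of~\eqref{eq:alt}.

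To prove optimality, we construct contacts. Let $\eta_t(\xi)=t(1-t)(\xi-1)/\ell_t(\xi)$, so that $\Lambda[\eta_t]=t(1-t)f'(t)$. Clearing denominators verifies, for $s\ne t$, that
\[
\frac{\xi}{\ell_t(\xi)\ell_s(\xi)}=1+\frac{\eta_t(\xi)-\eta_s(\xi)}{t-s}.
\]
Take $s=t_j$, apply $\Lambda$, and sum with weights $\lambda_j$. The two parts of~\eqref{eq:signs} give
\begin{equation}\label{eq:key}
\Lambda\Bigl[\frac{\xi}{\ell_t(\xi)\phi(\xi)}\Bigr]=t(1-t)f'(t)\varrho(t)\ge0.
\end{equation}
By continuity, the left side is nonnegative for all $t\in(0,1)$. With $\tau=t/(1-t)$, this is the hypothesis of Proposition~\ref{prp:ameur} for
\[
x_j=(r\phi(c_j))^{-1/2},\qquad y_i=(q\phi(a_i))^{-1/2}.
\]
Thus some $X\in\Sy$ satisfies $Xx=y$.

The set $\tilde\Sy=P_\star^{1/2}\Sy R_\star^{-1/2}$ lies in the unit ball. Its element $\tilde X=P_\star^{1/2}XR_\star^{-1/2}$ maps $v=\one/\sqrt r$ to $u=\one/\sqrt q$. Let $D$ and $D'$ be diagonal matrices of independent uniform signs. All shape matrices are diagonal, so $D\tilde XD'\in\tilde\Sy$. The triple $(D\tilde XD',Du,D'v)$ gives isotropic contacts. Lemma~\ref{lem:contact} yields $\psi^\star(\tilde\Sy)\ge0$, or equivalently $\psi^\star(\Sy)\ge\psi(P_\star,R_\star)$.

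Finally, integrating $|f'|$ over the intervals of monotonicity shows that~\eqref{eq:TV} equals~\eqref{eq:alt}. If $t_i$ is a global minimizer, then $\min f-\psi^\star(\Sy)$ equals
\[
\sum_{j=1}^i\bigl(f(s_j)-f(t_{j-1})\bigr)+\sum_{j=i+1}^J\bigl(f(s_j)-f(t_j)\bigr).
\]
Every term is positive. The difference therefore vanishes exactly when $J=0$, which means that $f$ is quasiconvex.
\end{proof}

Evaluating~\eqref{eq:opt} requires two generalized eigenvalue decompositions and the real roots of one polynomial of degree less than $q+r$. No LMI is involved.

\emph{Remark (Ordinary ellipsoids):} If $r=1$, we can scale the constraints so that $R_1=R_2=1$. Then $f(t)=-q^{-1}\logdet P(t)$ is convex and $J=0$, in agreement with~\cite{Kahan}. The same argument applies whenever $R_1$ and $R_2$ are proportional. Any loss is therefore caused by the second shape matrix.

\section{HARDNESS FOR THREE EXPERIMENTS}\label{sec:three}

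We first show that three matrix ellipsoids can simulate any number of them. We then encode graph coloring in a set of matrices that has isotropic contacts if the graph is colorable and small norm if it is far from colorable.

\subsection{Reduction to Three Matrix Ellipsoids}

\begin{lem}\label{lem:fold}
Let $\Sy$ be as in~\eqref{eq:S} with rational data. Suppose that $\norm{P_k^{\pm1}},\norm{R_k^{\pm1}}\le H$, and let $\delta\in(0,1)$ be rational. One can compute in polynomial time three centered matrix ellipsoids in $\R^{3Kq\times3Kr}$ whose intersection $\hat\Sy$ has the following properties.
\begin{enumerate}
\item If $X\in\Sy$ and $\norm X\le1$, then $I_{3K}\otimes X\in\hat\Sy$.
\item Each $\hat X\in\hat\Sy$ satisfies $\norm{\hat X-I_{3K}\otimes X}\le\delta$ for some $X\in\Sy$.
\end{enumerate}
The new shape matrices and their inverses have norms polynomial in $K$, $H$, and $1/\delta$.
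\end{lem}
\begin{proof}
Let $D=\diag(1,\dots,K)$ and $\Pi=I_K-\one\one^\top/K$. For an integer $\omega\ge1$ chosen below, put
\begin{gather*}
L_1=[\Pi\ \ 0\ \ 0],\quad L_2=[I\ \ {-I}\ \ 0],\quad L_3=[I\ \ D\ \ {-I}],\\
\Omega=\diag(1,\omega^2,\omega^4),\qquad M=I_{3K}+\textstyle\sum_{i=1}^3\omega^{2i}L_i^\top L_i.
\end{gather*}
The three pairs of shape matrices are
\begin{align*}
\hat P_1&=\Omega\otimes\diag_k(P_k),&\hat R_1&=\Omega\otimes\diag_k(R_k),\\
\hat P_2&=\Omega^{-1}\otimes I_{Kq},&\hat R_2&=\Omega^{-1}\otimes I_{Kr},\\
\hat P_3&=M\otimes I_q,&\hat R_3&=M\otimes I_r.
\end{align*}
The first property follows by substitution.

For the second, we write $\approx$ when two matrices differ in norm by at most $(2KH)^{c_0}/\omega$. Here $c_0$ is an absolute constant that may increase finitely many times. Partition $\hat X\in\hat\Sy$ into $3\times3$ blocks $\hat X_{ab}\in\R^{Kq\times Kr}$. A submatrix of a contraction is a contraction. Hence the first constraint gives $\norm{\hat X_{ab}}\le H/\omega$ for $a>b$. The second gives $\norm{\hat X_{ab}}\le1/\omega$ for $a<b$, as well as $\norm{\hat X_{aa}}\le1$. Thus $\hat X\approx\diag(X_1,X_2,X_3)$, where $X_a=\hat X_{aa}$.

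Below we omit the factors $\otimes I_q$ and $\otimes I_r$. Suppose that a matrix $U$ satisfies $L_jU=0$ for all $j\ge i$. Since $1+\norm{L_1}^2+\norm{L_2}^2\le4$, we have $\norm{U^\top MU}\le4\omega^{2i-2}\norm U^2$. The third constraint then gives
\[
\norm{L_i\hat XU}\le2\norm U/\omega.
\]
We apply this bound four times, with semicolons denoting vertical stacking:
\[
\begin{array}{lll}
i=3,&U=(I;0;I):&X_1\approx X_3,\\
i=3,&U=(0;I;D):&DX_2\approx X_3D,\\
i=2,&U=(I;I;I+D):&X_1\approx X_2,\\
i=1,&U=(\one;\one;\one+D\one):&\Pi X_1\one\approx0.
\end{array}
\]
The first three relations imply $DX_1-X_1D\approx0$. The $(k,l)$ block of this difference is $k-l$ times the $(k,l)$ block of $X_1$, so $X_1$ is approximately block diagonal. The fourth relation then shows that its diagonal blocks are approximately equal. Consequently, $\hat X\approx I_{3K}\otimes X'$, where $X'$ is the leading $q\times r$ block and $\norm{X'}\le1$.

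By the first constraint, the $k$th diagonal block of $X_1$ lies in $\M(P_k,R_k)$. Hence $\norm{P_k^{1/2}X'R_k^{-1/2}}\le1+\eta$ for all $k$, with $\eta=(2KH)^{c_0}/\omega$. The matrix $X=X'/(1+\eta)$ belongs to $\Sy$, and $\hat X\approx I_{3K}\otimes X$. With the final value of $c_0$, we choose $\omega=\lceil(2KH)^{c_0}/\delta\rceil$.
\end{proof}

We also need to handle zero entries and degenerate constraints.

\begin{lem}\label{lem:reg}
Let $N=qr\ge2$. Let $\Cc\subset\R^{q\times r}$ be defined by setting some entries to zero and by at most $N$ constraints $\norm{FXG}\le\beta$. Assume that each $F$ and $G$ is a zero-one matrix of norm at most $N$, that $\beta^2$ is rational, that $1/N\le\beta\le1$, and that $\norm\Cc\le1$. One can compute in polynomial time an integer $N'\le6N$ and an intersection $\hat\Sy\subset\R^{N'q\times N'r}$ of three centered matrix ellipsoids such that
\[
I_{N'}\otimes\Cc\subseteq\hat\Sy,\qquad\norm{\hat\Sy}\le3\norm\Cc+2/N.
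\]
The shape matrices and their inverses have norms polynomial in $N$.
\end{lem}
\begin{proof}
Replace each condition $X_{ij}=0$ by $|X_{ij}|\le1/(2N^4)$, which also has the form $\norm{FXG}\le\beta$. Put $\zeta=1/(6N^5)$. To each of the at most $2N$ constraints, associate
\[
P=F^\top F+\zeta^2I,\qquad R=4\beta^2(GG^\top+\zeta^2I)^{-1}.
\]
Then $X\in\M(P,R)$ if and only if
\[
\left\lVert\begin{bmatrix}FXG&\zeta FX\\\zeta XG&\zeta^2X\end{bmatrix}\right\rVert\le2\beta.
\]
Let $\Sy$ be the intersection of these matrix ellipsoids. For $X\in\Cc$, the left side is at most $\beta+3N\zeta\le2\beta$. Thus $\Cc\subseteq\Sy$.

Conversely, split $X\in\Sy$ as $X'+X''$, where $X''$ holds the entries that must vanish in $\Cc$. These entries are at most $N^{-4}$ in absolute value, so $\norm{X''}\le N^{-3}$. Each original constraint then satisfies $\norm{FX'G}\le2\beta+1/N\le3\beta$. Hence $X'\in3\Cc$ and $\norm\Sy\le3\norm\Cc+1/N$. It remains to apply Lemma~\ref{lem:fold} with $\delta=1/N$.
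\end{proof}

\subsection{Encoding of Graph Coloring}

Let $(V,E)$ be a 5-regular graph, and let $V'$ be a set of $3|V|$ auxiliary vertices. An edge $e$ has the label set $\La_e$ of the six proper colorings of its endpoints. A vertex $w\in V$ has the label set $\La_w$ of the three colors, and $w\in V'$ has a single label.

Draw $e\in E$ uniformly. With probability $1/2$, let $w$ be a uniform endpoint of $e$, and otherwise let $w$ be uniform in $V'$. Denote the joint distribution by $p(e,w)$ and its marginals by $\nu(e)$ and $\mu(w)$. When $p(e,w)>0$, let $\pi_{ew}:\La_e\to\La_w$ return the color of $w$, or the single label if $w\in V'$.

We take the $d$-fold product of this construction and keep the same symbols. Thus $e$, $w$, and their labels are $d$-tuples, the distributions are products, and $\pi_{ew}$ acts coordinatewise. There are $q=(15|V|)^d$ pairs $(e,a)$ with $a\in\La_e$ and $r=(6|V|)^d$ pairs $(w,b)$ with $b\in\La_w$. The size of $V'$ ensures that
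\begin{equation}\label{eq:flat}
\nu(e)=|\La_e|/q,\qquad\mu(w)=|\La_w|/r.
\end{equation}

For a function $g(e,a)$, define
\begin{align*}
(\Sigma g)(e)&=\sum_ag(e,a),\\
(\Gamma g)(w,b)&=\sum_e\frac{p(e,w)}{\mu(w)}\sum_{a:\,\pi_{ew}(a)=b}g(e,a).
\end{align*}
We measure them by $\norm{\Sigma g}_\nu^2=\sum_e\nu(e)(\Sigma g)(e)^2$ and $\norm{\Gamma g}_\mu^2=\sum_{w,b}\mu(w)(\Gamma g)(w,b)^2$. Put $\vartheta=(1-\epsilon_0^2/128)^{1/4}\in(1/2,1)$. The next lemma adapts the argument of~\cite{DS}.

\begin{lem}\label{lem:game}
For $g\ge0$, we have $\norm{\Gamma g}_\mu\le\norm{\Sigma g}_\nu$. If the graph is far from colorable, then $\norm{\Gamma g}_\mu\le\vartheta^{2d}\norm{\Sigma g}_\nu$.
\end{lem}
\begin{proof}
Put $s=\Sigma g$. Nonnegativity and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\textstyle\sum_b(\Gamma g)(w,b)^2\le\Ex[s(e)\mid w]^2\le\Ex[s(e)^2\mid w].
\end{equation}
Averaging over $w$ proves the first claim.

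For the second, begin with $d=1$ and normalize $\norm s_\nu=1$. Write $g(e,a)=s(e)\sigma(e,a)$, where each $\sigma(e,\cdot)$ is a probability distribution. Let $\bar s=\Ex s(e)$ and $\eta=\norm{s-\bar s}_\nu$, so that $\bar s^2=1-\eta^2$. Let $\norm\cdot_V$ be defined like $\norm\cdot_\mu$, with the uniform distribution on $V$ in place of $\mu$. Then
\begin{equation}\label{eq:split}
\norm{\Gamma g}_\mu^2=\tfrac12\norm{\Gamma g}_V^2+\tfrac12(1-\eta^2).
\end{equation}
Averaging~\eqref{eq:jensen} over $V$ gives $\norm{\Gamma g'}_V\le\norm{\Sigma g'}_\nu$ for every $g'\ge0$. If $\eta\ge\epsilon_0/8$, then~\eqref{eq:split} is therefore at most $1-\epsilon_0^2/128$.

Suppose that $\eta<\epsilon_0/8$. Color $w\in V$ by a most likely value $\chi(w)$ of the distribution $(\Gamma\sigma)(w,\cdot)$. Then $\norm{\Gamma\sigma}_V^2$ is at most the average of $(\Gamma\sigma)(w,\chi(w))$. This average is the probability that a label drawn from $\sigma$ on a random edge agrees with $\chi$ at a random endpoint. On an edge that $\chi$ leaves monochromatic, every label disagrees at some endpoint. Hence $\norm{\Gamma\sigma}_V\le\sqrt{1-\epsilon_0/2}\le1-\epsilon_0/4$. Since $g\le\sigma+|s-\bar s|\sigma$, we obtain
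\[
\norm{\Gamma g}_V\le1-\epsilon_0/4+\eta\le1-\epsilon_0/8.
\]
So~\eqref{eq:split} is at most $1-\epsilon_0/16$. In both cases, $\norm{\Gamma g}_\mu\le\vartheta^2$.

For general $d$, the maps $\Gamma$ and $\Sigma$ are tensor powers of those for $d=1$, and the norms have product weights. Replace the factors of $\Gamma$ by those of $\Sigma$ one at a time. Both preserve nonnegativity, so the inequality for $d=1$ applies for each fixed choice of the output indices in the other coordinates. Each replacement contributes a factor $\vartheta^2$.
\end{proof}

Index the rows of $X\in\R^{q\times r}$ by $(e,a)$ and the columns by $(w,b)$, and denote the blocks by $X_{ew}$. Call an entry \emph{admissible} if $p(e,w)>0$ and $b=\pi_{ew}(a)$. Let $\Cc$ be the set of matrices that vanish outside the admissible entries and satisfy
\begin{equation}\label{eq:C}
\norm{X_{ew}\one}\le\beta_{ew}\coloneqq\frac{p(e,w)}{\sqrt{\nu(e)\mu(w)}}
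\end{equation}
whenever $p(e,w)>0$. Each row of such a block has exactly one admissible entry. The left side of~\eqref{eq:C} is therefore the Frobenius norm of the block. In particular, $\Cc$ is invariant under sign changes of rows and columns.

\begin{lem}\label{lem:C}
We always have $\norm\Cc\le1$. If the graph is far from colorable, then $\norm\Cc\le\vartheta^d$. If it is 3-colorable, then $\Cc$ has isotropic contacts.
\end{lem}
\begin{proof}
Take $X\in\Cc$ and unit vectors $u$ and $v$. Write
\[
u_{e,a}^2=\nu(e)s_e^2\sigma_e(a),\qquad v_{w,b}^2=\mu(w)t_w^2\tau_w(b),
\]
where $\sigma_e$ and $\tau_w$ are probability distributions and $s_e,t_w\ge0$. Then $\Ex s_e^2=\Ex t_w^2=1$. Put $h_{ew}=\sum_a\sigma_e(a)\tau_w(\pi_{ew}(a))$. The Cauchy--Schwarz inequality, first in each block and then for $p$, gives
\[
u^\top Xv\le\Ex\bigl[s_et_w\sqrt{h_{ew}}\bigr]\le\bigl(\Ex[s_et_wh_{ew}]\bigr)^{1/2},
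\]
because $\Ex[s_et_w]\le1$. For $g(e,a)=s_e\sigma_e(a)$, we have $\norm{\Sigma g}_\nu=1$ and
\[
\Ex[s_et_wh_{ew}]=\sum_{w,b}\mu(w)t_w\tau_w(b)(\Gamma g)(w,b)\le\norm{\Gamma g}_\mu.
\]
The last step uses $\sum_b\tau_w(b)^2\le1$. Lemma~\ref{lem:game} now proves both norm bounds.

Suppose that a proper coloring exists. Permute its colors uniformly and independently in each of the $d$ coordinates. This yields labels $a_e$ and $b_w$, each uniform on its label set, with $\pi_{ew}(a_e)=b_w$ whenever $p(e,w)>0$. For these pairs, let $X_{ew}$ have the entry $\beta_{ew}$ at $(a_e,b_w)$. Set $u_{e,a_e}=\sqrt{\nu(e)}$ and $v_{w,b_w}=\sqrt{\mu(w)}$, and let all other entries of $X$, $u$, and $v$ be zero. Then $X\in\Cc$, the vectors have unit norm, and $Xv=u$, since $\sum_w\beta_{ew}\sqrt{\mu(w)}=\sqrt{\nu(e)}$.

Finally, apply independent random signs to the rows and columns, as in Theorem~\ref{thm:two}. This makes $\Ex uu^\top$ and $\Ex vv^\top$ diagonal. By~\eqref{eq:flat}, their diagonal entries are $1/q$ and $1/r$.
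\end{proof}

\subsection{Inapproximability of the Volume Radius}

\begin{thm}\label{thm:three}
Consider intersections $\Sy\subset\R^{q\times r}$, $q>r$, of three centered matrix ellipsoids with rational shape matrices. For every constant $\gamma>1$, it is NP-hard to distinguish
\[
\rho^\star(\Sy)\ge1\qquad\text{from}\qquad\rho^\star(\Sy)\le\norm\Sy<1/\gamma.
\]
For every fixed $\epsilon\in(0,1)$, no polynomial-time algorithm distinguishes these cases with $\gamma=2^{(\log q)^{1-\epsilon}}$, unless every problem in NP has a deterministic quasipolynomial-time algorithm. Both statements hold even if the norms of the shape matrices and their inverses are bounded by a fixed polynomial in $q$.
\end{thm}
\begin{proof}
In this proof, $q$ and $r$ are the dimensions of $\Cc$, and $\hat q=N'q$ is the row dimension of the final instance. Whenever $p(e,w)>0$, we have $1/(qr)\le p(e,w)\le\beta_{ew}\le1$. Thus Lemma~\ref{lem:reg} applies to $\Cc$, with $F$ selecting rows and $G$ an indicator vector. It produces $\hat\Sy$ in time $|V|^{O(d)}$, with the required conditioning.

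If the graph is 3-colorable, take isotropic contacts $(X,u,v)$ of $\Cc$ and an independent uniform standard basis vector $z\in\R^{N'}$. Then $(I_{N'}\otimes X,z\otimes u,z\otimes v)$ gives isotropic contacts of $\hat\Sy$. By Lemma~\ref{lem:contact}, $\rho^\star(\hat\Sy)\ge1$. If the graph is far from colorable, then
\[
\norm{\hat\Sy}\le3\vartheta^d+2/(qr)\le5\vartheta^d.
\]
A sufficiently large constant $d$ and Proposition~\ref{prp:col} prove the first statement.

For the second, take $d=\lceil(\log|V|)^{1/\epsilon}\rceil$. The reduction then takes quasipolynomial time. Since $\log\hat q=O(d\log|V|)=O(d^{1+\epsilon})$, we have $(\log\hat q)^{1-\epsilon}=o(d)$. Hence $5\vartheta^d<2^{-(\log\hat q)^{1-\epsilon}}$ for all sufficiently large graphs.
\end{proof}

An algorithm that returns an outer matrix ellipsoid within a factor $\gamma$ of the optimal volume radius would distinguish the two cases. The theorem therefore applies to every polynomial-time method, whether or not it uses LMIs or a noise enclosure.

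\emph{Remark (Ordinary ellipsoids):} If $r=1$ and $R_k=1$, then $\M(\sum_kP_k,1)\subseteq\Sy\subseteq\M(\sum_kP_k,3)$. Equal weights thus achieve the factor $\sqrt3$ in every dimension.

\section{ANALYTICAL COMPARISONS}\label{sec:comp}
\subsection{Size of the Volume Loss}

Let $K=2$. By Proposition~\ref{prp:noise}, the least possible loss from passing through a noise enclosure is $\Delta=\min f-\psi^\star(\Sy)$. It corresponds to a factor $e^{\Delta/2}$ in volume radius. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $R_1^{-1}R_2$.

\begin{prp}\label{prp:loss}
Under Assumption~\ref{ass} with $K=2$, we have $\Delta\le(\log\kappa)^2/32$. For $n=2$, every $m$, and every $\kappa>1$, there is an instance with
\[
\Delta=\log\cosh\bigl(\tfrac14\log\kappa\bigr).
\]
Hence the constant $1/32$ is optimal, and the loss in volume radius can exceed $\kappa^{1/8}/\sqrt2$.
\end{prp}
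\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:two}. Scaling $P_2$ and $R_2$ by a common factor changes neither $\Sy$ nor $\min f$. We may therefore assume that $|\log c_j|\le\frac12\log\kappa$ for all $j$. We have
\[
\Delta\le\textstyle\sum_j\lambda_jf(t_j)-\Lambda[\log\phi]=\Lambda[g],
\]
where $g=\sum_j\lambda_j\log\ell_{t_j}-\log\phi$. Let $U$ equal $-\log\ell_{t_j}(\xi)$ with probability $\lambda_j$. By~\eqref{eq:phi}, $g(\xi)=\log\Ex e^U-\Ex U$, and $U$ lies in an interval of length $|\log\xi|$. Jensen's inequality and Hoeffding's lemma give $0\le g(\xi)\le(\log\xi)^2/8$. Using the upper bound at the $c_j$ and the lower bound at the $a_i$ proves the first claim.

For the example, take $P_1=P_2=I$, $R_1=I_2$, and $R_2=\diag(\kappa^{1/2},\kappa^{-1/2})$. Then
\[
f(t)=\tfrac12\log\bigl(1+t(1-t)(\kappa^{1/4}-\kappa^{-1/4})^2\bigr).
\]
Here $t_0=0$, $s_1=1/2$, and $t_1=1$. Theorem~\ref{thm:two} gives $\Delta=f(1/2)$, which is the stated value. Its ratio to $(\log\kappa)^2/32$ tends to one as $\kappa\to1$.
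\end{proof}

In this example, $f$ has a strict interior maximum. No monotone change of variables can make it convex, so the convex reformulation of~\cite{KS} does not carry over to the system volume.

The number of terms in~\eqref{eq:opt} is also unbounded. Let $q=r$ be even, and take $c_j=\omega^{4j}$ and $a_j=\omega^{4j+(-1)^j}$. At $t/(1-t)=\omega^{-4i-2}$, $i=0,\dots,r$, we have
\[
rf(t)=-\log\omega\sum_{j=i+1}^r(-1)^j+o(1)\qquad(\omega\to\infty).
\]
The main term alternates between $0$ and $-\log\omega$. For large $\omega$, the function $f$ thus has at least $r/2$ local minimizers.

\subsection{Consequence for Data-Driven Stabilization}

A loss in volume need not be a loss in performance. The joint design compared in~\cite{KS} adapts the enclosure to the controller. For three experiments, the next result limits this approach too.

\begin{cor}\label{cor:control}
Consider data satisfying Assumption~\ref{ass} with $K=3$ and $m=1$. For every constant $\gamma>1$, it is NP-hard to distinguish the following cases.
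\begin{enumerate}
\item Some system consistent with the data is not stabilizable.
\item Every consistent system has $\norm A<1$, even after each bound $R_k$ is enlarged to $\gamma^2R_k$.
\end{enumerate}
For $\gamma=2^{(\log n)^{1-\epsilon}}$ with fixed $\epsilon\in(0,1)$, no polynomial-time algorithm distinguishes them unless NP has deterministic quasipolynomial-time algorithms.
\end{cor}
\begin{proof}
The set
\[
\Cc'=\left\{\begin{bmatrix}0&X\\X'^\top&0\end{bmatrix}\ \middle|\ X,X'\in\Cc\right\}
\]
satisfies $\norm{\Cc'}=\norm\Cc$ and the hypotheses of Lemma~\ref{lem:reg}. Let $\hat\Sy\subset\R^{n\times n}$ be the resulting intersection, with shape matrices $(\hat P_k,\hat R_k)$. Choose data with $\hat\Theta=0$, $P_k=\diag(\hat P_k,1)$, and $R_k=\hat R_k$. A system is consistent exactly when
\[
A\hat P_kA^\top+BB^\top\preceq\hat R_k,\qquad k=1,2,3.
\]
Consistency thus implies $A^\top\in\hat\Sy$, and $(A,0)$ is consistent whenever $A^\top\in\hat\Sy$.

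If the graph is 3-colorable, take a contact $(X,u,v)$ of $\Cc$ and set $X'=X$. The corresponding element of $\Cc'$ fixes the vector $(u;v)$. Hence some consistent system $(A,0)$ has the eigenvalue $1$ and is not stabilizable. If the graph is far from colorable, every system consistent with the enlarged bounds has $\norm A\le\gamma\norm{\hat\Sy}\le5\gamma\vartheta^d$. We choose $d$ as in Theorem~\ref{thm:three}.
\end{proof}

In the second case, zero feedback stabilizes all consistent systems with a common quadratic Lyapunov function. Unless $\mathrm P=\mathrm{NP}$, any polynomial-time design method that returns only valid controllers must therefore fail on some data for which stabilization is possible at $\gamma$ times the noise amplitude.

\section{CONCLUSIONS}\label{sec:con}

We have examined how far the volume minimization of~\cite{KS} extends from the noise set to the system set, for data that give concentric matrix ellipsoids. With two experiments, the volume along their family determines the true optimum. The family attains it only when this volume is quasiconvex, and a harmonic mean of its local optima attains it in all cases. With three experiments, no polynomial-time method guarantees a constant factor in volume radius or in tolerable noise amplitude unless $\mathrm P=\mathrm{NP}$. The hardness results apply to any noise model that includes these instances. The exact formula requires a common center, and the case of two different centers remains open.

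\end{document}
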